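# A Short Proof of the Distortion Bound for Private Password Frequency Lists

Claude

*Autonomous unpublished manuscript*

Or, How to avoid counting partitions

***Abstract*—Blocki, Datta and Bonneau proved that the exponential mechanism over all integer partitions moves the password frequency list of $N$ users by $O((\sqrt N+\ln(1/\delta))/\epsilon)$, except with probability $\delta$. We prove their theorem in a few lines from Euler's product and Markov's inequality. The proof uses no estimate for the number of partitions and has no case analysis. It also nearly halves both constants, widens the range of $\epsilon$, and removes the restriction on $\delta$. We then rederive the privacy and running time guarantees of their relaxed mechanism. A single recurrence suffices, and for fixed $\epsilon$ and $\delta$ the cost falls from $O(N^{1.5})$ to $O(N)$ arithmetic operations.**

## I. Introduction

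A password frequency list records how many users share the most common password, how many share the next, and so on, with the passwords themselves erased. Such a list tells a defender how much damage a given number of guesses can do. It can also expose one user to an adversary who knows enough about the others. Blocki, Datta and Bonneau [5] showed that the list can be published with differential privacy, and used their method to release data on about 70 million Yahoo! accounts.

Their method is the exponential mechanism of McSherry and Talwar [10], with the set of all integer partitions as its range. Their main theorem [5, Theorem 2] bounds the distance between its input and its output. The privacy and efficiency of their implementation both rest on this bound, since it identifies the outputs that can be safely discarded.

The usual utility bound for the exponential mechanism involves the logarithm of the size of the range, and here the range is infinite. The proof in [5] therefore treats one distance at a time. It encodes the partitions at that distance by partitions of a single larger integer, and counts those with a theorem of Pribitkin [11]. It then bounds the ratio of consecutive terms in the resulting series, and verifies a cutoff by a case analysis.

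**Contributions:** We show that all four steps can be omitted. The moment generating function of the distortion is a ratio of two normalizing constants of the mechanism. Euler's product bounds the numerator, and the denominator is at least 1. Thus the calculation showing that the mechanism is well defined, carried out at a smaller privacy parameter, already shows that it is accurate. The complete argument consists of Lemma 1 and Theorem 2 in Section III.

Section IV is not needed for the main theorem. It recovers the algorithmic guarantees of [5], with a better running time.

## II. Background

### A. Integer Partitions

A partition is a sequence of integers $g_1\ge g_2\ge\cdots\ge0$ with finite sum $|g|$. We write $\mathcal P$ for the set of partitions and $\mathcal P(N)$ for those with sum $N$. The frequency list of $N$ users is an element of $\mathcal P(N)$. As in [5], distortion is measured by

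$$\mathbf{dist}(f,g)=\frac12\sum_{i\ge1}|f_i-g_i|.$$

### B. Differential Privacy

Adding or deleting one user moves a frequency list by distance $1/2$.

**Definition 1** (see [6], [7]). *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if*

$$\Pr[\mathcal A(f)\in S]\le e^\epsilon\Pr[\mathcal A(f')\in S]+\delta$$

*whenever $S\subseteq\mathcal P$ and $\mathbf{dist}(f,f')=1/2$. The case $\delta=0$ is called $\epsilon$-differential privacy.*

The exponential mechanism $\mathcal E^\epsilon$ is defined by

$$\Pr[\mathcal E^\epsilon(f)=g]=\frac{e^{-\epsilon\,\mathbf{dist}(f,g)}}{Z_f(\epsilon)},\qquad\text{where}\quad Z_f(t)=\sum_{g\in\mathcal P}e^{-t\,\mathbf{dist}(f,g)}.$$

### C. Goal

Throughout, $c=\pi\sqrt{2/3}\approx2.565$. Theorem 2 of [5] assumes that $f\in\mathcal P(N)$, $\epsilon>48\pi^2/\sqrt N$ and $\delta\ge e^{1-\sqrt N/2}$. It concludes that, with probability at least $1-\delta$, a sample $\tilde f\leftarrow\mathcal E^\epsilon(f)$ satisfies

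$$\mathbf{dist}(f,\tilde f)\le\frac{c_1\sqrt N+c_2\ln(1/\delta)}{\epsilon},\tag{1}$$

where $c_1=2c+o(1)$ and $c_2=2+o(1)$. Our goal is to prove this for the same mechanism, with no loss in the constants or in the range of parameters.

## III. Analysis of Exponential Mechanism

*a) The Normalizing Constant:* We first check that $Z_f(t)$ is finite, keeping track of the bound. The estimate of Euler's product in the proof is classical (see [2, Chapter 14]).

**Lemma 1.** *For every $f\in\mathcal P$ and $t>0$,*

$$1\le Z_f(t)\le\exp\left(\frac{t|f|}{2}+\frac{\pi^2}{3t}\right).$$

*Proof:* The term $g=f$ gives the lower bound. For the upper bound put $s=t/2$, and note that $2\,\mathbf{dist}(f,g)\ge|g|-|f|$. A partition is specified by the number of times it uses each part $k\ge1$, so

$$Z_f(t)\le e^{s|f|}\sum_{g\in\mathcal P}e^{-s|g|}=e^{s|f|}\prod_{k\ge1}\frac1{1-e^{-sk}}.$$

Since $e^x-1\ge x$, the logarithm of the product is

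$$\sum_{k\ge1}\sum_{j\ge1}\frac{e^{-sjk}}{j}=\sum_{j\ge1}\frac1{j(e^{sj}-1)}\le\sum_{j\ge1}\frac1{sj^2}=\frac{\pi^2}{3t}.\qquad\blacksquare$$

*b) Privacy:* The next statement is standard and is not used in the distortion bound. The appendix recalls its proof.

**Theorem 1** ([10]). *$\mathcal E^\epsilon$ is $\epsilon$-differentially private.*

*c) Distortion:* The main theorem follows by applying Lemma 1 at the value of $t$ that minimizes its upper bound.

**Theorem 2.** *Let $n>0$ be real, and let $f\in\mathcal P$ satisfy $|f|\le n$. Let $\epsilon>c/\sqrt n$ and $0<\delta<1$. With probability at least $1-\delta$, a sample $\tilde f\leftarrow\mathcal E^\epsilon(f)$ satisfies*

$$\mathbf{dist}(f,\tilde f)\le\frac{c\sqrt n+\ln(1/\delta)}{\epsilon-c/\sqrt n}.\tag{2}$$

*Proof:* Put $t=c/\sqrt n<\epsilon$, and let $r$ be the right side of (2). Both $tn/2$ and $\pi^2/(3t)$ equal $c\sqrt n/2$, so Lemma 1 gives

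$$\mathbb E\left[e^{(\epsilon-t)\,\mathbf{dist}(f,\tilde f)}\right]=\frac{Z_f(t)}{Z_f(\epsilon)}\le e^{c\sqrt n}.$$

By Markov's inequality, $\Pr[\mathbf{dist}(f,\tilde f)>r]\le e^{c\sqrt n-(\epsilon-t)r}=\delta$. $\blacksquare$

To obtain the theorem of [5], take $n=N$. If $\epsilon\ge2c/\sqrt N$, the denominator in (2) is at least $\epsilon/2$. Hence (1) holds with $c_1=2c$ and $c_2=2$ for every $\delta\in(0,1)$. As $2c<48\pi^2$, this covers the whole range stated in Section II-C. In that range the denominator is in fact at least $(1-c/(48\pi^2))\epsilon$, so (1) holds even with $c_1=2.58$ and $c_2=1.006$.

## IV. Differentially Private Mechanism

We follow the plan of [5], which is to discard unlikely outputs and sample from the rest by dynamic programming. Our changes are an explicit formula for the set that is kept and a single recurrence.

### A. A Relaxation of the Exponential Mechanism

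Fix $\epsilon>0$ and $0<\delta<1$. For $f\in\mathcal P(N)$ put

$$n=\max\left\{N,\frac{4c^2}{\epsilon^2}\right\},\qquad d=\frac{2c\sqrt n+2\ln(1/\delta)}{\epsilon}.$$

By Theorem 2, $\mathcal E^\epsilon(f)$ lies within distance $d$ of $f$ with probability at least $1-\delta$. The maximum in the definition of $n$ makes this true for every input, however small. Everything below also holds for any larger $d$.

**Theorem 3** (after [5, Theorem 3 and Corollary 1]). *For each $f$, let $B_f\subseteq\mathcal P$ contain every partition within distance $d$ of $f$. Let $\mathcal A(f)$ be $\mathcal E^\epsilon(f)$ conditioned on lying in $B_f$. Then $\mathcal A$ is $(\epsilon,(1+e^\epsilon)\delta)$-differentially private, and $\mathbf{dist}(f,\mathcal A(f))\le d$ with probability at least $1-\delta$.*

The proof, which is the statistical distance argument of [5], is in the appendix.

### B. Restricted Set Families

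We keep the partitions that lie under a ceiling:

$$V_i=f_{\lceil i/2\rceil}+\lfloor4d/i\rfloor,\qquad B_f=\{g\in\mathcal P: g_i\le V_i\text{ for all }i\}.\tag{3}$$

The sequence $V_i$ is nonincreasing, satisfies $V_i\ge f_i$, and vanishes for $i>\ell$, where $\ell=2N+\lceil4d\rceil$.

**Lemma 2.** *The set $B_f$ in (3) contains every partition within distance $d$ of $f$. Moreover,*

$$\sum_{i=1}^{\ell}(V_i+1)=O\big(1+N+d\ln(d+2)\big).$$

*Proof:* Suppose $\mathbf{dist}(f,g)\le d$. There are at least $i/2$ indices $j$ with $\lceil i/2\rceil\le j\le i$, and each has $g_j-f_j\ge g_i-f_{\lceil i/2\rceil}$. These differences sum to at most $2d$. So the integer $g_i-f_{\lceil i/2\rceil}$ is at most $4d/i$, which gives $g_i\le V_i$. The second claim follows from $\sum_iV_i\le2N+4d\sum_{i\le4d}1/i$. $\blacksquare$

### C. Dynamic Programming

Let $a_i(v)=e^{-\epsilon|v-f_i|/2}$, so that $e^{-\epsilon\,\mathbf{dist}(f,g)}=\prod_{i\le\ell}a_i(g_i)$ for $g\in B_f$. For $i\le\ell$, let $W(i,u)$ be the sum of $\prod_{j=i}^{\ell}a_j(g_j)$ over all integer sequences $u\ge g_i\ge\cdots\ge g_\ell\ge0$ with $g_j\le V_j$ for each $j$. Put $W(\ell+1,u)=1$.

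Then $W(i,-1)=0$, and $W(i,u)=W(i,V_i)$ for $u>V_i$. Separating the sequences with $g_i<u$ from those with $g_i=u$ gives

$$W(i,u)=W(i,u-1)+a_i(u)\,W(i+1,u)\qquad(0\le u\le V_i).\tag{4}$$

**Algorithm 1** (input $f,\epsilon,\delta$).

1. For $i=\ell,\dots,1$ and $u=0,\dots,V_i$, compute $W(i,u)$ by (4).
2. Set $g_0=V_1$. For $i=1,\dots,\ell$, choose $g_i=v\in\{0,\dots,\min(g_{i-1},V_i)\}$ with probability $a_i(v)\,W(i+1,v)/W(i,g_{i-1})$.
3. Return $(g_1,\dots,g_\ell,0,0,\dots)$.

As in [5], we charge unit cost for an operation on real numbers and for a uniform random draw.

**Theorem 4.** *Algorithm 1 samples $\mathcal E^\epsilon(f)$ conditioned on $B_f$, in time and space $O(1+N+d\ln(d+2))$.*

*Proof:* We have $W(1,g_0)\ge1$ because $f\in B_f$. Each later denominator is positive because it was a factor of the previous numerator. By (4), the probabilities at each step sum to 1. For $g\in B_f$ their product telescopes to $e^{-\epsilon\,\mathbf{dist}(f,g)}/W(1,V_1)$, as required. Both passes spend $O(V_i+1)$ operations at index $i$, so Lemma 2 bounds the cost. $\blacksquare$

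In the parameter range of Section II-C we have $d=O(\sqrt N/\epsilon)=O(N)$. The cost is then $O(N+\epsilon^{-1}\sqrt N\ln N)$, compared with $O(N^{1.5}/\epsilon+N\ln(1/\delta))$ in [5, Theorem 4].

The relaxed mechanism of [5] conditions on a different set,

$$B_f^*=\{g\in\mathcal P:L_i\le g_i\le U_i\text{ for all }i\},$$

where $L_i$ and $U_i$ are the least and greatest values of $x_i$ among partitions $x$ within distance $d$ of $f$. Theorem 3 applies to this set too. The appendix shows that the same table samples from it.

**Corollary 1.** *$\mathcal E^\epsilon(f)$ conditioned on $B_f^*$ can be sampled within the bounds of Theorem 4.*

## V. Related Work

*a) Exponential Mechanism:* The closest work is [5], which contains the only earlier proof of (1) that we know of. The inequality $2\,\mathbf{dist}(f,g)\ge|g|-|f|$ appears there in the proof of Fact 2, where it is combined with Pribitkin's bound to show that $Z_f(\epsilon)$ is finite. Our observation is that a quantitative form of this fact, at $t$ of order $1/\sqrt N$, implies the distortion theorem. Blocki returned to the subject in a workshop contribution [4], whose text we were unable to consult.

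If a public bound $n$ on the number of users is available, one can restrict the range to partitions of size at most $n$. The textbook utility bound [7] and the Hardy–Ramanujan estimate [8] then give error $O(\sqrt n/\epsilon)$, and this counting argument is how [9] summarizes the result of [5]. It imports a partition estimate, and it does not control the infinite range in (1).

*b) Other Mechanisms:* Aldà and Simon [1] proved an $\Omega(\sqrt{N/\epsilon})$ lower bound on the expected error of any $\epsilon$-differentially private mechanism, for small $\epsilon=\Omega(1/N)$. Suresh [12] gave such a mechanism with expected error $O(\sqrt{(N/\epsilon)\ln(2/\epsilon)})$ for $\epsilon\le1$, and Manurangsi [9] proved a matching lower bound. Manurangsi also gave a simple mechanism with error $O(\sqrt N e^{-\epsilon})$ for $\epsilon\ge1$, which splits the list by rank, adds geometric noise and projects.

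These guarantees depend better on $\epsilon$ than (1) does, and Suresh's algorithm runs in sublinear time on compressed input. They concern other output distributions and do not imply (1). Our improvements are claimed only for the exponential mechanism.

*c) Generating Functions and Sampling:* The estimate of Euler's product in Lemma 1 comes from the classical proof that $|\mathcal P(N)|<e^{c\sqrt N}$ [2, Chapter 14], and so does the choice of $t$ in Theorem 2. Applying Markov's inequality to an exponential moment is the usual Chernoff method. Bhakta, Cousins, Fahrbach and Randall [3] speed up a partition sampler by confining it under a hyperbola. The ceiling (3) adapts that device to a neighborhood of $f$.

## VI. Conclusions and Future Work

The distortion theorem of Blocki, Datta and Bonneau follows from one bound on a normalizing constant and one use of Markov's inequality. The same proof gives the radius $(\ln(Z_f(t)/Z_f(\epsilon))+\ln(1/\delta))/(\epsilon-t)$ for every $0<t<\epsilon$. We bounded this ratio using only the size of $f$. Estimates that use its shape might yield the instance-specific radii that [5] proposes as future work.

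## Appendix

**Reminder of Theorem 1.** *$\mathcal E^\epsilon$ is $\epsilon$-differentially private.*

*Proof of Theorem 1.* Let $\mathbf{dist}(f,f')=1/2$. By the triangle inequality, replacing $f$ by $f'$ multiplies each weight $e^{-\epsilon\,\mathbf{dist}(f,g)}$ by a factor in $[e^{-\epsilon/2},e^{\epsilon/2}]$. The same is then true of their sum $Z_f(\epsilon)$. Each output probability therefore changes by a factor of at most $e^\epsilon$. $\square$

**Reminder of Theorem 3.** *If each $B_f$ contains the ball of radius $d$ about $f$, the conditioned mechanism $\mathcal A$ is $(\epsilon,(1+e^\epsilon)\delta)$-differentially private, and its distortion is at most $d$ with probability at least $1-\delta$.*

*Proof of Theorem 3.* Under $\mathcal E^\epsilon(f)$ the ball has probability at least $1-\delta$. Conditioning on a superset can only raise this probability, which proves the distortion claim.

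Next, $\mathcal E^\epsilon(f)$ is a mixture in which $\mathcal A(f)$ has weight at least $1-\delta$. The probabilities that the two assign to any event thus differ by at most $\delta$. For $\mathbf{dist}(f,f')=1/2$, Theorem 1 now gives

$$\begin{aligned}\Pr[\mathcal A(f)\in S]&\le\Pr[\mathcal E^\epsilon(f)\in S]+\delta\\&\le e^\epsilon\Pr[\mathcal E^\epsilon(f')\in S]+\delta\\&\le e^\epsilon\Pr[\mathcal A(f')\in S]+(1+e^\epsilon)\delta.\qquad\square\end{aligned}$$

**Reminder of Corollary 1.** *$\mathcal E^\epsilon(f)$ conditioned on $B_f^*$ can be sampled within the bounds of Theorem 4.*

*Proof of Corollary 1.* Lemma 2 gives $U_i\le V_i$. So it suffices to run Algorithm 1 with $a_i(v)$ replaced by 0 for $v\notin[L_i,U_i]$. The proof of Theorem 4 still applies, since $f\in B_f^*$. It remains to identify these entries.

Among partitions $x$ with $x_i=v$, the closest to $f$ has $x_j=\max(f_j,v)$ for $j<i$ and $x_j=\min(f_j,v)$ for $j>i$. Writing $y_+=\max(y,0)$, twice its distance from $f$ is

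$$C(i,v)=\sum_{j\le i}(v-f_j)_++\sum_{j\ge i}(f_j-v)_+.$$

This is convex in $v$, so an integer $v\ge0$ lies in $[L_i,U_i]$ exactly when $C(i,v)\le2d$.

For fixed $v$, the indices $i\le\ell$ with $v\le V_i$ form an initial segment. Beyond that segment $(f_j-v)_+=0$, because $f_j\le V_j\le v$. One forward pass and one backward pass over the segment therefore compute both sums, at constant cost per table entry. $\square$
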